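# Divide-and-Conquer Boosting and the Complexity of Learning Small Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for regression boosting usually assume that a weak learner succeeds on every distribution it is given. We prove this assumption for all continuous piecewise-linear targets with a fixed number of pieces. On every input distribution, such a target is either nearly constant or correlated with a polynomial of polylogarithmic degree. As a result, divide-and-conquer boosting learns every fixed-size network of rectified linear units in quasi-polynomial time, from any bounded input distribution and with any zero-mean noise of bounded variance. Previous bounds were exponential in a power of the inverse error. We also prove a lower bound of the same form. For one hidden layer of $k$ units, the statistical query complexity of reaching an inverse polynomial error $\epsilon$ is $\exp\big((\log 1/\epsilon)^{2^{\Theta(k)}}\big)$, and it is superpolynomial already for three units.

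**Keywords:** boosting algorithms, regression problems, mixtures of experts, neural networks, statistical queries

## 1 Introduction

Boosting turns a small advantage, available on every distribution, into an accurate prediction. Zemel & Pitassi (2001) gave a boosting algorithm for regression and compared it with residual-fitting and with the mixture of experts (Jacobs et al., 1991). They closed by proposing that each hypothesis be responsible for only part of the input space, and suggested that this divide-and-conquer form of boosting might apply to a wider range of problems.

The range of a boosting method is the set of targets for which its weak learner provably exists. The first targets to try are those that are themselves built by dividing the input space: mixtures of a few linear experts, and networks of a few rectified linear units (ReLUs). With arbitrary inputs and noisy labels, one ReLU can be learned in polynomial time. For a general network of fixed size, the best bounds we know of are exponential in a power of $1/\epsilon$, where $\epsilon$ is the squared error.

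We show that divide-and-conquer boosting learns all of these targets, at any depth, in time linear in the dimension $d$ and quasi-polynomial in $1/\epsilon$. For one hidden layer of $k$ units, with $k$ fixed, the time is

$$d\cdot\exp\Big(O\big((\log 1/\epsilon)^{2^{k+2}}\big)\Big).$$

The exponential growth of the power of the logarithm is not an artifact. For $\epsilon=d^{-5}$, every statistical query algorithm has cost $\exp(\Omega((\log 1/\epsilon)^{p}))$, where $p=2,3,7,43,\ldots$ for $k=3,6,12,24,\ldots$, and $p=2^{\Omega(k)}$ in general. With only $O(\log\log d)$ units the cost is $\exp(d^{\,\Omega(1/(\log\log d)^2)})$.

We begin with earlier methods, and then describe the targets and the algorithm. After the proof of convergence, we construct the test problems that give the lower bound.

## 2 A Brief Summary of Earlier Methods

Examples $(\mathbf x,y)$ are drawn independently. The input $\mathbf x$ has an arbitrary unknown distribution on the unit ball of $\mathbb R^d$, and

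$$E[y\mid\mathbf x]=g(\mathbf x),\qquad E[y^2\mid\mathbf x]\le 1 .$$

The noise may depend on $\mathbf x$ in any way. In particular the labels may be binary, as for the probabilistic concepts of Kearns & Schapire (1994).

A single monotone Lipschitz unit is learnable in polynomial time in this model (Kakade et al., 2011). Larger networks have been handled by approximating $g$ with a polynomial. This takes time $2^{O(\sqrt k/\epsilon)}\mathrm{poly}(d)$ for one layer of $k$ ReLUs (Goel et al., 2017; see also Goel & Klivans, 2019). That method tolerates adversarial labels, for which statistical query algorithms need exponential time even with one unit (Diakonikolas et al., 2021). Other guarantees for deep networks, maxima of affine functions and mixtures of experts assume Gaussian or similarly regular inputs (Chen et al., 2021; Ghosh et al., 2019; Makkuva et al., 2019). Cryptographic hardness is known when the number of units grows with $d$ (Daniely & Vardi, 2021).

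Rational functions approximate corners exponentially better than polynomials do (Newman, 1964; Telgarsky, 2017). Clearing the denominator gives a low-degree polynomial with the correct sign away from a decision boundary (Beigel et al., 1995). This yields quasi-polynomial algorithms for intersections of halfspaces with a margin (Klivans & Servedio, 2008). With exact labels the same idea applies to regression, since examples near a level set of $g$ can be recognized and discarded.

With noisy labels they cannot be recognized. The denominator varies by a factor far larger than the inverse of the approximation error, so these examples can outweigh all the others. Our upper bound overcomes this effect, and our lower bound exploits it.

The boosting scheme that we use is not new. Splitting and merging regions goes back to Mansour & McAllester (2002), and was developed for regression by Kalai (2004) and Globus-Harris et al. (2023). Our contributions are the weak learning theorem that makes it apply to networks, and the lower bound.

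## 3 A Divide-and-Conquer Algorithm for Piecewise-Linear Targets

Call an affine function $\mathbf w\cdot\mathbf x+b$ *normalized* if $\|\mathbf w\|+|b|\le1$. Our targets have the form

$$g(\mathbf x)=\max_{S\in\mathcal S}\ \min_{j\in S}\ e_j(\mathbf x).\tag{3.1}$$

Here the *experts* $e_1,\dots,e_K$ are distinct normalized affine functions, and $\mathcal S$ is a nonempty family of nonempty subsets of $\{1,\dots,K\}$. We say that $g$ has *order* $r$ if there are affine functions $z_0,\dots,z_r$, of any norm, and sets $U_j\subseteq\{1,\dots,r\}$, such that

$$e_j=z_0+\sum_{i\in U_j}z_i\quad\text{for every } j .$$

Then $K\le2^r$. Conversely, any $K$ experts have order $K-1$.

Every continuous piecewise-affine function on a closed convex domain is a maximum of minima of its affine pieces (Ovchinnikov, 2002). If the function is $L$-Lipschitz on the ball, dividing it by $|g(0)|+3L$ normalizes the pieces. Up to a rescaling of the labels and of $\epsilon$, the form (3.1) therefore covers the following targets, where $z^+=\max(z,0)$.

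- A network $z_0+\sum_{i\le k}\pm z_i^+$ with one hidden layer has order $k$.
- A network with $k$ ReLUs, of any depth, has at most $2^k$ pieces, and so has order $2^k$.
- A mixture of $k$ normalized experts, gated by the largest of $k$ normalized scores $s_j$, has order $3k$ if the winner leads by at least $\Delta$ on the support of the inputs. On that support it equals $\max_j\min_l\,(e_j+2(s_j-s_l)/\Delta)$.

The objective function is

$$J(\widehat y)=E\big[(\widehat y(\mathbf x)-g(\mathbf x))^2\big],$$

which differs from the mean squared error on the labels by a constant. Let $\Phi(\mathbf x)=\big((\mathbf x,1)/\sqrt2\big)^{\otimes N}$. Then $\|\Phi(\mathbf x)\|\le1$, and inner products are given by the kernel $\kappa(\mathbf x,\mathbf x')=((1+\mathbf x\cdot\mathbf x')/2)^N$.

Each hypothesis has confidence one on a region $R$ and zero elsewhere. It starts from the best constant on $R$ and takes one gradient step on $J$ in the features $\Phi$.

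**Divide-and-Conquer Boosting**

1. Input: a degree $N$ and a number of stages $T$.
2. Set $\widehat y_0=0$ and $n=96T^3$.
3. Iterate for $t=1,\dots,T$:
   - Draw $n$ new examples, and divide them among the level sets $R$ of $\widehat y_{t-1}$.
   - If $R$ receives no examples, set $f_R=0$. If it receives $n_R\ge1$ examples with mean label $\bar y_R$, set
   $$f_R(\mathbf x)=\bar y_R+\frac1{n_R}\sum_{\mathbf x^i\in R}(y^i-\bar y_R)\,\kappa(\mathbf x^i,\mathbf x).$$
   - Let $\widehat y_t(\mathbf x)$ be the multiple of $1/T$ in $[-1,1]$ nearest to $f(\mathbf x)=\sum_R1_R(\mathbf x)f_R(\mathbf x)$.
4. Output $\widehat y_T$.

The division into regions is essential. Residual-fitting (Friedman, 2001) with the same weak learner always outputs a polynomial of degree $N$. By Bernstein's theorem on the approximation of $|x|$, on a worst-case distribution it needs $N=\Omega(\epsilon^{-1/2})$ even for one ReLU.

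## 4 Proof of Convergence

Constants in this section depend only on the order $r$. Throughout, $0<\epsilon<1/2$.

**Theorem 1:** *There are choices*

$$N=O\big((\log 1/\epsilon)^{2^{r+1}}\big),\qquad T=2^{O(N^2)}$$

*such that, for every target of order $r$, every input distribution and all noise as in Section 2, the expected value of $J(\widehat y_T)$ is at most $\epsilon$. The algorithm uses $2^{O(N^2)}$ examples and $d\cdot2^{O(N^2)}$ arithmetic operations.*

The main step is to show that the weak learner always has an advantage.

**Theorem 2:** *There is an $N=O((\log 1/\epsilon)^{2^{r+1}})$ such that, for every target $g$ of order $r$ and every distribution on the unit ball,*

$$\mathbf{Var}(g)>\epsilon/2\quad\Longrightarrow\quad\big\|E[(g-Eg)\,\Phi]\big\|\ge2^{-2N^2}.$$

Fix the distribution, and put $\ell_j=(e_j-Eg)/2$ and $\varphi=(g-Eg)/2$. The $\ell_j$ are normalized, and $\varphi=\max_{S}\min_{j\in S}\ell_j$. We work with polynomials in $\ell_1,\dots,\ell_K$. The *weight* of such a polynomial is the sum of the absolute values of its coefficients. A polynomial of weight at most one is bounded by one on the ball.

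We first record the construction of Newman (1964) and Beigel et al. (1995).

**Lemma 1:** *There is an integer $C_0$ such that, for every integer $p\ge1$, some polynomial $F$ of degree at most $C_0p$ and weight at most one satisfies*

$$F\cdot\mathrm{sgn}(\varphi)\ge2^{-C_0p^2}\qquad\text{wherever }|\varphi|\ge2^{-p}.$$

**Proof:** Let

$$A(t)=\prod_{i=0}^p(t+2^{-i})^{2K},\qquad Q(t)=A(t)+A(-t),\qquad \sigma(t)=A(t)/Q(t).$$

Then $0\le\sigma\le1$, and $Q(t)\ge A(0)=2^{-Kp(p+1)}$.

For $t\in[2^{-p},1]$, every ratio $|2^{-i}-t|/(2^{-i}+t)$ is at most one, and a ratio with $t\le2^{-i}\le2t$ is at most $1/3$. Hence $\sigma(t)\ge1-9^{-K}$ and $\sigma(-t)\le9^{-K}$. Put

$$H=\sum_{S\in\mathcal S}\prod_{j\in S}\sigma(\ell_j)-\frac12 .$$

If $\varphi\ge2^{-p}$, then some $S$ has all its $\ell_j\ge2^{-p}$, so $H\ge1/2-K9^{-K}\ge1/4$. If $\varphi\le-2^{-p}$, then every $S$ has some $\ell_j\le-2^{-p}$, so $H\le2^K9^{-K}-1/2\le-1/4$.

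The polynomial $H\prod_jQ(\ell_j)$ has degree $O(p)$ and weight $2^{O(p)}$. Dividing it by this bound on the weight gives $F$. $\square$

**Proof of Theorem 2:** The polynomial $F$ may have the wrong sign where $\varphi$ is small. At such a point some $\ell_j$ is small, so multiplying by a power of $\prod_j\ell_j$ suppresses the error. This controls the inputs that are far from every hyperplane $\ell_j=0$. We then admit the hyperplanes by induction, using each step at a much finer accuracy to control the errors of the next.

*Flats.* Assign to expert $j$ the vector $v_j=(1,1_{U_j})\in\{0,1\}^{r+1}$. Every linear relation among the $v_j$ also holds among the $\ell_j$. For $I\subseteq\{1,\dots,K\}$, let $\bar I$ be the set of $j$ for which $v_j$ lies in the span of $\{v_i:i\in I\}$. Call $\bar I$ a *flat*, and call the dimension of the span its *rank*. A flat strictly contained in another has smaller rank, and the only flat of rank zero is empty.

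There are finitely many sets of vectors in $\{0,1\}^{r+1}$. So there is an integer $C_1\ge0$ such that, for all nonempty $I$,

$$|\ell_j(\mathbf x)|\le2^{C_1}\max_{i\in I}|\ell_i(\mathbf x)|\qquad\text{for } j\in\bar I.\tag{4.1}$$

For a flat $Z$ and an integer $s\ge1$, let

$$X(Z,s)=\{\mathbf x:\ |\ell_j(\mathbf x)|\ge2^{-s}\text{ for all }j\notin Z\}.$$

Call the distribution *$N$-balanced* if $|E[\varphi G]|\le2^{-N^2}$ for every polynomial $G$ of degree at most $N$ and weight at most one.

*Claim.* For each $h\ge0$ there is an integer $B_h$ such that, if $Z$ has rank at most $h$ and the distribution is $N$-balanced with $N\ge B_hs^{2^h}$, then

$$E\big[|\varphi|\,1_{X(Z,s)}\big]\le2^{-s}.\tag{4.2}$$

We use induction on $h$. Set

$$p=2Ks,\qquad M=(C_0+2)p,\qquad s'=2Mp+C_1,\qquad W=\prod_{j\notin Z}\ell_j .$$

Take $F$ from Lemma 1 and let $G=W^{2M}F$. This polynomial has weight at most one and degree $O(s)$, while $s'=O(s^2)$. So for $B_h$ large enough, $N\ge\deg G$, $N^2\ge2Mp$, and, if $h\ge1$, $N\ge B_{h-1}(s')^{2^{h-1}}$. In particular,

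$$E[\varphi G]\le2^{-2Mp}.\tag{4.3}$$

We divide the inputs into three groups.

(a) *Inputs with $|\varphi|\ge2^{-p}$.* Here $\varphi G\ge0$. If the input also lies in $X(Z,s)$, then $|W|\ge2^{-p/2}$, and so $\varphi G\ge2^{-Mp-C_0p^2}|\varphi|$.

(b) *Other inputs with $|W|\le2^{-p}$ or $|\varphi|\le2^{-2Mp}$.* Here $|\varphi G|\le2^{-2Mp}$.

(c) *The remaining inputs.* Here $2^{-2Mp}<|\varphi|<2^{-p}$, and $|\ell_j|\ge|W|>2^{-p}$ for every $j\notin Z$. The value $\varphi(\mathbf x)$ equals $\ell_i(\mathbf x)$ for some $i$, and this $i$ must belong to $Z$. If $h=0$, the group is therefore empty.

Suppose $h\ge1$. For $\mathbf x$ in group (c), let $I=\{j:|\ell_j(\mathbf x)|<2^{-s'}\}$ and $Z'=\bar I$. Then $\mathbf x\in X(Z',s')$. By (4.1), every $j\in Z'$ has $|\ell_j(\mathbf x)|\le2^{-2Mp}$. Thus $Z'\subseteq Z\setminus\{i\}$, and $Z'$ has rank at most $h-1$. There are at most $2^K$ flats, and $|G|\le1$. By the induction hypothesis, group (c) contributes at most $2^K2^{-s'}\le2^K2^{-2Mp}$ to $E|\varphi G|$.

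Combining the three groups with (4.3) gives

$$2^{-Mp-C_0p^2}\,E\big[|\varphi|\,1_{X(Z,s)}\,1_{|\varphi|\ge2^{-p}}\big]\le(2+2^K)\,2^{-2Mp}.$$

Since $Mp-C_0p^2=2p^2$ and $K+1\le p$, the expectation on the left is at most $2^{K+1-2p^2}\le2^{-p}$. The inputs with $|\varphi|<2^{-p}$ add at most $2^{-p}$. As $p\ge s+1$, this proves (4.2).

*Conclusion.* Take $Z=\{1,\dots,K\}$. Its rank is at most $r+1$, and $X(Z,s)$ is the whole ball. Let $s=\lceil\log_2(8/\epsilon)\rceil$ and $N=B_{r+1}s^{2^{r+1}}$. If $\mathbf{Var}(g)>\epsilon/2$, then

$$E|\varphi|\ge E\varphi^2>\epsilon/8\ge2^{-s}.$$

By the claim, the distribution is not $N$-balanced. So some $G$ of degree at most $N$ and weight at most one has $|E[\varphi G]|>2^{-N^2}$.

A normalized affine function is the inner product of $(\mathbf x,1)/\sqrt2$ with a vector of norm at most $\sqrt2$. Padding each monomial with factors equal to one, we get $G=\langle\mathbf v,\Phi\rangle$ with $\|\mathbf v\|\le2^{N/2}$. The theorem follows from the Cauchy–Schwarz inequality. $\square$

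**Proof of Theorem 1:** We follow the squared-error argument of Kalai (2004) and Globus-Harris et al. (2023). Take $N$ from Theorem 2, and put $\gamma=2^{-2N^2}$ and $T=\lceil18/(\gamma^2\epsilon)\rceil$. Condition on the stages before $t$. For each region $R$ of positive probability, let

$$a_R=E[g\mid R],\qquad V_R=\mathbf{Var}(g\mid R)\le1,\qquad \mathbf c_R=E[(g-a_R)\Phi\mid R].$$

With unlimited data, the hypothesis on $R$ would be $f^*=a_R+\langle\mathbf c_R,\Phi\rangle$. Expanding the square gives

$$E[(f^*-g)^2\mid R]\le V_R-\|\mathbf c_R\|^2\le(1-\gamma^2)V_R+\gamma^2\epsilon/2 .$$

The second inequality is immediate when $V_R\le\epsilon/2$. Otherwise it follows from Theorem 2, applied to the distribution conditioned on $R$. Because $\widehat y_{t-1}$ is constant on each region, $\sum_RP[R]V_R\le J(\widehat y_{t-1})$. Hence

$$J(f^*)\le(1-\gamma^2)J(\widehat y_{t-1})+\gamma^2\epsilon/2,\qquad J(f^*)\le1 .$$

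Next we bound the sampling error. Let $\delta_1,\delta_2,\delta_3$ be the norms of the errors in the sample means of $y$, $y\Phi$ and $\Phi$ on $R$. Then $|f-f^*|\le2\delta_1+\delta_2+\delta_3$ on $R$. Given $n_R\ge1$, each $\delta_i$ has mean square at most $1/n_R$. If $n_R=0$, then $|f-f^*|\le2$. In both cases the mean square of $f-f^*$ on $R$ is at most $32/(n_R+1)$.

The binomial count $n_R$ satisfies $E[1/(n_R+1)]\le1/(nP[R])$, and there are at most $3T$ regions. So the overall mean square of $f-f^*$ is at most $96T/n=1/T^2$.

Rounding gives $|\widehat y_t-g|\le|f^*-g|+|f-f^*|+1/T$. Squaring and taking expectations,

$$E\,J(\widehat y_t)\le(1-\gamma^2)\,E\,J(\widehat y_{t-1})+\gamma^2\epsilon/2+8/T .$$

Since $J(\widehat y_0)\le1$, we obtain

$$E\,J(\widehat y_T)\le e^{-\gamma^2T}+\frac\epsilon2+\frac8{\gamma^2T}\le\epsilon .$$

Finally, there are $nT$ examples, and evaluating any $\widehat y_t$ at a point takes at most $nT$ kernel evaluations. $\square$

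Note that Theorem 1 also controls the thresholded error of Zemel & Pitassi, measured against $g$: by Markov's inequality, $P[(\widehat y_T-g)^2>\tau]\le\epsilon/\tau$.

## 5 Hard Test Problems

We now compare the algorithm with all *statistical query* algorithms (Kearns, 1998). Such an algorithm submits functions $q(\mathbf x,y)\in[-1,1]$, and receives their expectations up to an adversarial error called the *tolerance*. Its *cost* is the larger of the number of queries and the inverse tolerance.

Our algorithm uses the data only through averages of $y$, $\Phi$ and $y\Phi$ over regions. For bounded labels it can therefore be run at cost $\mathrm{poly}(d^N,T)$, by querying each coordinate and ignoring regions of negligible probability.

Constants in this section are absolute. Define $a_0=1$ and $a_{j+1}=a_j(a_j+1)$.

**Theorem 3:** *There is a constant $c>0$ with the following property. Let $k=3\cdot2^j$, let $d$ be a perfect square, and let $D\ge200$ be an integer with*

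$$k^2\big(D^{1/a_j}+\ln D\big)\le c\ln d.\tag{5.1}$$

*Suppose that a randomized statistical query algorithm has expected error $J\le d^{-5}$ for every network with one hidden layer of $k$ ReLUs and normalized experts, for every distribution on the unit ball, and for all labels in $[-1,1]$ with that conditional mean. If its tolerance is at least $d^{-D/40}$, then it makes at least $\exp(d^{1/8})$ queries.*

For fixed $k$ we can take $D=\Theta((\log d)^{a_j})$, so the cost is $\exp(\Omega((\log d)^{a_j+1}))$. The powers $a_j+1$ are $2,3,7,43,\ldots$, and $a_j\ge2^{k/6}$ for $j\ge1$. Alternatively, take the least $j$ with $a_j\ge\ln d$. Then $k=O(\log\log d)$, and $D=\lfloor d^{\,c/(2k^2)}\rfloor$ satisfies (5.1) for large $d$. These are the bounds stated in the introduction.

All the test problems use the network

$$\varphi_k(\mathbf z)=\sum_{i=1}^{k/3}\big(z_{3i-2}^+-z_{3i-1}^+-z_{3i}^+\big).$$

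It is positively homogeneous, it vanishes on the negative orthant, and $\varphi_{2k}(\mathbf z,\mathbf w)=\varphi_k(\mathbf z)+\varphi_k(\mathbf w)$.

Fix a sufficiently large constant $C\ge6$. A *witness of degree $D$* is a signed measure $\nu=\nu_+-\nu_-$ on $[-1,1]^k$, of total variation one, with two properties:

- It integrates every polynomial of degree at most $D$ to zero.
- $\varphi_k\ge e^{-CD}$ on the support of $\nu_+$, and $\varphi_k\le-e^{-CD}$ on the support of $\nu_-$.

Its *size* is $A=\int|\varphi_k|^{-1}d|\nu|$. Under the probability distribution $|\nu|/(A|\varphi_k|)$, the network has mean absolute value $1/A$, yet it is orthogonal to every polynomial of degree at most $D$. We want witnesses of high degree and small size.

**Lemma 2:** *For $k=3\cdot2^j$ and every $D\ge2$, there is a witness of degree $D$ and size at most $e^{S_j(D)}$, where*

$$S_j(D)=C\,3^j\big(D^{1/a_j}+\ln D\big).$$

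**Proof:** For $j=0$ we use a theorem of Sherstov (2013): a polynomial whose sign computes the conjunction of two majorities, on disjoint sets of $H$ bits, has degree $\Omega(\log H)$. So for some odd $H\le e^{CD}/2$, no polynomial of degree at most $D$ has the sign of $\min(u,v)$ on the grid $\{\pm1/H,\pm3/H,\dots,\pm1\}^2$.

By linear programming duality (Gordan's theorem), some signed measure of total variation one on this grid agrees in sign with $\min(u,v)$ and annihilates these polynomials. Transport it by the affine map

$$(u,v)\mapsto\tfrac12(1+u,\ 1,\ u-v).$$

At the image point, $\varphi_3=\min(u,v)/2$, which has absolute value at least $e^{-CD}$. This gives a witness of size at most $e^{CD}$.

For the inductive step we shrink one witness toward the origin, cancel its remaining moments where the network is zero, and use a second witness to give the cancelling mass its signs. Small corrections of dual measures appear in Razborov & Sherstov (2010), and products of their positive and negative parts in Sherstov (2013).

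Let $D_1=\lceil D^{1/(a_j+1)}\rceil$, so that $2\le D_1\le D$. Take witnesses $\nu$ of degree $D_1$ and $\lambda$ of degree $D$ for $\varphi_k$. Let $\nu^\delta$ be the image of $\nu$ under $\mathbf z\mapsto\delta\mathbf z$, where

$$\delta=\frac{e^{-S_j(D)/D_1}}{2kD^2}.$$

Suppose that $F$ has degree at most $D$ and that $|F|\le1$ on $[-1,0]^k$. By the Markov brothers' inequality, its partial derivatives of order $i$ at the origin are at most $(2D^2)^i$ in absolute value. The Taylor terms of degree at most $D_1$ are annihilated by $\nu^\delta$. Therefore

$$\Big|\int F\,d\nu^\delta\Big|\le\sum_{i>D_1}\frac{(2kD^2\delta)^i}{i!}\le(2kD^2\delta)^{D_1}=e^{-S_j(D)} .$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\rho$ on $[-1,0]^k$, of total variation at most $e^{-S_j(D)}$, such that $\omega=\nu^\delta-\rho$ annihilates all polynomials of degree at most $D$.

The network vanishes on the support of $\rho$, and nowhere on the support of $\nu^\delta$. So $\omega$ has total variation at least one. Moreover, $\varphi_k\ge0$ on the support of $\omega_+$, and $\varphi_k\le0$ on the support of $\omega_-$. Define

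$$\nu'=\omega_+\otimes2\lambda_+-\omega_-\otimes2\lambda_- .$$

The probability measures $2\lambda_+$ and $2\lambda_-$ have the same moments up to degree $D$. Hence $\nu'$ annihilates every monomial in $(\mathbf z,\mathbf w)$ of degree at most $D$.

On its support, $\varphi_k(\mathbf z)$ and $\varphi_k(\mathbf w)$ never have opposite signs. So $\varphi_{2k}$ has the required sign there, and

$$|\varphi_{2k}(\mathbf z,\mathbf w)|\ge\max\big(|\varphi_k(\mathbf z)|,|\varphi_k(\mathbf w)|\big)\ge e^{-CD}.$$

Thus $\nu'$, divided by its total variation, is a witness. To bound its size, use $|\varphi_k(\mathbf z)|$ on the part coming from $\nu^\delta$, and $|\varphi_k(\mathbf w)|$ on the part coming from $\rho$. The size is at most

$$\frac{e^{S_j(D_1)}}{\delta}+e^{-S_j(D)}\cdot2e^{S_j(D)}\le4kD^2\exp\big(S_j(D_1)+S_j(D)/D_1\big).$$

We have $D_1^{1/a_j}\le2D^{1/a_{j+1}}$, $\;D^{1/a_j}/D_1\le D^{1/a_{j+1}}$, and $\ln(4kD^2)\le C3^j\ln D$. So the logarithm of the size is at most $S_{j+1}(D)$. $\square$

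A witness hides the labels from low-degree polynomials. We must also hide the input distribution. From now on assume (5.1) with $c$ sufficiently small, and write $d=m^2$. Then $m$ is large, $k^2\le2c\ln m$, and $D\le m^{c}$. Let $\mathcal N$ be the standard Gaussian measure on $\mathbb R^k$, and put

$$b=\frac1{64kD^2},\qquad z_i(\mathbf u)=3\Big(1-\frac{u_i^2}{b^2}\Big),\qquad\psi(\mathbf u)=\frac{\varphi_k(\mathbf z(\mathbf u))}{2k}.$$

**Lemma 3:** *There is a probability measure $\mathcal P$ on $\mathbb R^k$, with density $\pi\le m^{D/16}/2$ relative to $\mathcal N$, such that $|\psi|\le1$ on its support, $E_{\mathcal P}|\psi|\ge m^{-2}$, and*

$$E_{\mathcal P}[F]=E_{\mathcal N}[F],\qquad E_{\mathcal P}[\psi F]=0$$

*for every polynomial $F$ of degree at most $D$.*

**Proof:** Since $3^j\le k^2$, Lemma 2 gives a witness of degree $D$ and size at most $m$. Convolve it with the uniform distribution on a centered cube of half-width $e^{-CD}/(2k)$. Such a shift changes $\varphi_k$ by at most half its absolute value. The resulting measure $\nu$ lies in $[-2,2]^k$ and still agrees in sign with $\varphi_k$. It annihilates the same polynomials, and its size $A$ lies in $[1/(2k),2m]$.

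Draw $\mathbf z$ from $|\nu|/(A|\varphi_k|)$, whose density is at most $4ke^{CD}(ke^{CD})^k$. Set $u_i=\pm b\sqrt{1-z_i/3}$ with independent uniform signs, and let $\mu$ be the law of $\mathbf u$. Then $\mu$ is supported in $[-1,1]^k$, with $|\psi|\le1$ on its support and $E_\mu|\psi|\ge1/(4km)$. Because $|dz_i/du_i|\le12/b$, its density is at most $e^{O(k^2D)}$.

We have $E_\mu[\psi F]=0$ for $\deg F\le D$. Indeed, a monomial with an odd exponent vanishes by symmetry, and every other monomial is a polynomial in $\mathbf z$ of no larger degree.

We now add mass on $\Omega=\{\mathbf u:|u_i|\ge b\text{ for all }i\}$, where $\psi=0$. By the Markov brothers' inequality, a univariate polynomial of degree at most $D$ keeps half of its maximum modulus on $[-1,1]$ throughout a subinterval of length $1/(2D^2)$. The Gaussian density exceeds $1/5$ there. So this maximum is at most $20D^2$ times the Gaussian $L_1$ norm. Applying this in one coordinate, and then in all coordinates, gives

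$$\int_{\Omega^c}|F|\,d\mathcal N\le16kbD^2\,E_{\mathcal N}|F|=\tfrac14E_{\mathcal N}|F|,\qquad\max_{[-1,1]^k}|F|\le(20D^2)^kE_{\mathcal N}|F| .$$

Let $\alpha=(20D^2)^{-k}/4$ and $\Lambda(F)=\int_{\Omega^c}F\,d\mathcal N-\alpha E_\mu[F]$. For $\deg F\le D$,

$$|\Lambda(F)|\le\tfrac12E_{\mathcal N}|F|\le\int_\Omega|F|\,d\mathcal N .$$

By the Hahn–Banach theorem, $\Lambda(F)=\int_\Omega F\beta\,d\mathcal N$ for some function $\beta$ with $|\beta|\le1$. Set

$$\mathcal P=(1+\beta)\,1_\Omega\,\mathcal N+\alpha\mu .$$

This measure is nonnegative and satisfies both moment identities. Taking $F=1$ shows that its mass is one. Finally, (5.1) gives $E_{\mathcal P}|\psi|\ge\alpha/(4km)\ge m^{-2}$ and $\pi\le e^{O(k^2D)}\le m^{D/16}/2$. $\square$

**Proof of Theorem 3:** We hide $\mathcal P$ in an unknown subspace, by the method of Diakonikolas et al. (2017), and count queries as in Feldman et al. (2017).

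*Nearly orthogonal subspaces.* There is a family of at least $\exp(m^{1/3})$ matrices of size $k\times m$, each with orthonormal rows, such that $\|UV^\top\|\le m^{-1/4}$ for distinct members $U,V$. To see this, choose them independently and uniformly. An entry of $UV^\top$ exceeds $m^{-1/4}/k$ in absolute value with probability at most $2\exp(-\sqrt m/(2k^2))$, and a union bound applies.

Let $\mathcal D_0$ be the law of a standard Gaussian $\xi\in\mathbb R^m$ together with an independent uniform sign $\eta$. Let $\mathcal D_U$ have the following density relative to $\mathcal D_0$:

$$L_U=\pi(U\xi)\big(1+\eta\,\psi(U\xi)\big)\le m^{D/16}.$$

By Lemma 3, $\pi-1$ and $\pi\psi$ have no Hermite components of degree at most $D$. After rotations of $\mathbb R^k$, the coordinates of $U\xi$ and $V\xi$ form independent pairs, whose correlations are the singular values of $UV^\top$. Expanding in Hermite polynomials therefore gives, in $L_2(\mathcal D_0)$,

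$$\|L_U-1\|^2\le m^{D/8},\qquad|\langle L_U-1,L_V-1\rangle|\le m^{-(D+1)/4}m^{D/8}\le m^{-D/8}.$$

Put $\zeta=2m^{-D/16}$. Say that a query $q$ *detects* $U$ if its means under $\mathcal D_U$ and $\mathcal D_0$ differ by more than $\zeta$. Suppose that $q$ detects $s$ matrices. Summing the functions $L_U-1$ with suitable signs and applying Cauchy–Schwarz,

$$s^2\zeta^2\le s\,m^{D/8}+s^2m^{-D/8}.$$

Hence $s\le m^{D/4}$.

*The regression problems.* Draw $(\xi,\eta)$ from $\mathcal D_U$ conditioned on $\|\xi\|^2\le2m$, and present

$$\mathbf x=\frac{\xi\xi^\top}{2m}\in\mathbb R^d,\qquad y=\frac{\eta}{m^2}.$$

Then $\|\mathbf x\|\le1$. The excluded event has probability at most $m^{D/16}e^{-m/8}$, so conditioning changes the mean of a query by at most $\zeta$. We extend queries by zero outside the ball.

If $U_i$ is the $i$th row of $U$, written as a column, then

$$z_i(U\xi)=3-\frac{6m}{b^2}\langle U_iU_i^\top,\mathbf x\rangle$$

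is affine in $\mathbf x$. So $g(\mathbf x)=E[y\mid\mathbf x]=\psi(U\xi)/m^2$ is a network with one hidden layer of $k$ ReLUs. Its experts are normalized, because $3+6m/b^2\le2m^2$. By Lemma 3, $E[g^2]\ge m^{-4}(m^{-2}-\zeta)^2\ge m^{-8}/4$.

*Counting queries.* Since $2\zeta\le d^{-D/40}$, the oracle for problem $U$ may answer with the $\mathcal D_0$ mean whenever the query does not detect $U$.

Fix the random choices of the algorithm, and run it with the $\mathcal D_0$ means as answers. Suppose that it makes fewer than $\exp(m^{1/4})=\exp(d^{1/8})$ queries and outputs $\widehat y$, which we may clip to $[-1,1]$. Append the query $y\,\widehat y(\mathbf x)$, whose $\mathcal D_0$ mean is zero.

Together these queries detect at most $(\exp(m^{1/4})+1)m^{D/4}$ matrices, which is less than half of the family. For each other $U$ the run is valid, and

$$J(\widehat y)\ge E[g^2]-2E[y\,\widehat y]\ge m^{-8}/4-4\zeta\ge m^{-8}/8,$$

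since $D\ge200$. Averaging over $U$ and the random choices, some problem has expected error at least $m^{-8}/16>d^{-5}$. $\square$

The closest earlier bound that we know of is a quasi-polynomial lower bound for intersections of two halfspaces with a margin (Diakonikolas et al., 2025). It applies only to queries that are linear in the label. Theorem 3 allows all queries, and its power of the logarithm grows without bound as units are added.

## 6 Conclusion

Dividing the input space among hypotheses does widen the range of regression boosting, as Zemel & Pitassi suggested. With a polynomial weak learner, it reduces the required degree from a power of $1/\epsilon$ to a power of $\log(1/\epsilon)$ for every ReLU network of fixed size, on every bounded input distribution. For one hidden layer of $k\ge3$ units, that power is $2^{\Theta(k)}$, and no statistical query algorithm improves on this form.

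The results have limits. The constants in the two exponents differ, and for deep networks our upper bound on the power is doubly exponential in $k$. The lower bound concerns statistical query algorithms, and it uses two-valued labels, whose noise depends on the input. It leaves open whether two units can be learned in polynomial time.

The weak learning theorem also uses the fact that the target agrees exactly with one of finitely many experts at each input. This fails for $\tanh$ units and softmax gates. We do not know whether such networks can be learned from noisy labels, on every distribution, in time quasi-polynomial in $1/\epsilon$ and the size of their weights.
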